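\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\DeclareMathOperator{\sym}{sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Sharp thresholds from regular initial data]{Sharp thresholds for Langevin dynamics from regular initial data in multi-spiked tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

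\begin{abstract}
We determine how far the recovery guarantees of Ben Arous, Gerbelot, and Piccolo for multi-spiked tensor PCA of order $p\ge3$ can be improved under their hypotheses on the initial data. These hypotheses form a hierarchy indexed by a level $n$. We show that at level $n$ the sample complexity of the leading spike is $N^{p-2+1/n}$. For exact recovery of three or more spikes, it is $N^{p-1}$ at level one and $N^{p-3/2}$ at every higher level. The known exponent $p-1$ can therefore be lowered to $p-3/2$, and no further. The lower bounds hold at every temperature and for any fixed separation of the signal-to-noise ratios. They come from vanishing, noise-dependent perturbations of a uniform point, from which an estimator locks onto the wrong spike for an exponential time.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Guarantees for gradient-based algorithms in high dimensions are often proved in two steps. One first isolates a property of the starting point which says that the noise favors no signal direction. One then shows that this property survives until the signal takes over. For tensor PCA~\cite{RM} with one spike, this program was carried out by Ben Arous, Gheissari, and Jagannath~\cite{BGJ}. Their property, at \emph{level $n$}, is that the correlation with the spike and its first $n-1$ derivatives under the pure-noise generator are of order $N^{-1/2}$.

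Ben Arous, Gerbelot, and Piccolo~\cite{BGP} extended the program to $r$ orthogonal spikes. Taking $n$ large, they recover the leading spike from $N^{p-2+\delta}$ samples. To recover all spikes they need $N^{p-1}$ samples. They attribute this loss to their method, and point out that no lower bound between $N^{p-2}$ and $N^{p-1}$ is known~\cite[Remark 1.4]{BGP}.

We show that, for their classes of initial data, half of the loss in the exponent is real and the other half can be removed. The sharp sample complexities are as follows.
\[
\begin{array}{l|cc}
 & n=1 & n\ge2\\ \hline
\text{leading spike } (r\ge2) & N^{p-1} & N^{p-2+1/n}\\
\text{all spikes } (r\ge3) & N^{p-1} & N^{p-3/2}
\end{array}
\]
Every additional level helps the leading spike, but no level beyond the second helps exact recovery. The cause is the orthogonality constraint. The first estimator exerts a constraint force on the others, and this force can hide an acceleration towards a wrong spike. The acceleration appears when the first estimator leaves for its own spike.

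\subsection{Setting}

Fix $p\ge3$, $r\ge2$, and signal-to-noise ratios (SNRs) $\lambda_1>\dots>\lambda_r>0$. The spikes $v_1,\dots,v_r$ are the columns of a point of $\mathcal S_{N,r}=\{X\in\R^{N\times r}:X^\top X=NI_r\}$. We observe $M$ independent copies of $\sum_i\lambda_i\sqrt N(v_i/\sqrt N)^{\otimes p}+W$, where $W$ has i.i.d.\ standard Gaussian entries. As in~\cite{BGP}, maximum likelihood estimation amounts in law to minimizing over $\mathcal S_{N,r}$ the Hamiltonian
\[
H(X)=H_0(X)-N\sqrt M\sum_{i,j}\lambda_i\lambda_j\,m_{ij}(X)^p,
\qquad
H_0(X)=N^{-\frac{p-1}2}\sum_j\lambda_j\langle W,x_j^{\otimes p}\rangle .
\]
Here $m_{ij}(X)=\langle v_i,x_j\rangle/N$ are the correlations.

\subsection{Langevin dynamics}

We give $\mathcal S_{N,r}$ the metric induced by $\R^{N\times r}$. For fixed $\beta\in(0,\infty)$, Langevin dynamics and its pure-noise version have generators
\[
L_\beta=\Delta-\beta\langle\nabla H,\nabla\cdot\rangle,\qquad L_{0,\beta}=\Delta-\beta\langle\nabla H_0,\nabla\cdot\rangle .
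\]
We also allow $\beta=\infty$, meaning gradient flow, with $L_{0,\infty}=-\langle\nabla H_0,\nabla\cdot\rangle$. We write $\PP$ for the law of $W$, and $\QQ_X$ for the law of the dynamics started at $X$, given $W$.

\subsection{Main results}

Fix $\gamma_0>0$ and $\gamma_1>1>\gamma_2>0$. The \emph{regular points at level $n$} are
\[
\cC_n=\Big\{X:\ \gamma_2\le\sqrt N\,m_{ij}(X)\le\gamma_1,\quad \sqrt N\,|L_{0,\beta}^km_{ij}(X)|\le\gamma_0\quad\text{for all } i,j \text{ and } 1\le k<n\Big\}.
\]
These are the sets on which Conditions 0 and 1 of~\cite{BGP} concentrate the initial law; see Subsection~\ref{sec:init}. We write $a\ll b$ if $a/b\to0$ as $N\to\infty$.

\begin{defn}
The dynamics \emph{recovers the first $k$ spikes at level $n$} if, for every $\eps>0$,
\[
\inf_{X\in\cC_n}\QQ_X\Big(\min_{i\le k}\ \inf_{1\le t\le e^N}m_{ii}(X_t)\ge1-\eps\Big)\to1\quad\text{in $\PP$-probability}.
\]
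It \emph{misses one of the first $k$ spikes at level $n$} if, for every $\eps>0$,
\[
\sup_{X\in\cC_n}\ \max_{i\le k}\ \QQ_X\Big(\sup_{t\le e^N}|m_{ii}(X_t)|\le\eps\Big)\to1\quad\text{in $\PP$-probability}.
\]
\end{defn}

Our upper bounds use the separation condition
\begin{equation}\label{eq:sep}
\lambda_i>(\gamma_1/\gamma_2)^{p-2}\lambda_{i+1},
\end{equation}
which is weaker than the one in~\cite{BGP}. Our lower bounds hold for all SNRs.

\begin{thm}[Leading spike]\label{thm:lead}
Fix $n\ge1$ and $\beta\in(0,\infty]$.
\begin{itemize}
\item[(a)] If $M\gg N^{p-2+1/n}$ and~\eqref{eq:sep} holds for $i=1$, the dynamics recovers the first spike at level $n$.
\item[(b)] If $1\ll M\ll N^{p-2+1/n}$, it misses the first spike at level $n$.
\end{itemize}
\end{thm}

Part (a) is essentially due to~\cite{BGJ,BGP}. Part (b) shows that every step of their hierarchy is a true threshold. Our main result concerns the later spikes.

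\begin{thm}[All spikes]\label{thm:all}
Fix $n\ge1$ and $\beta\in(0,\infty]$. Let $\alpha_1=p-1$, and $\alpha_n=p-\frac32$ for $n\ge2$.
\begin{itemize}
\item[(a)] If $M\gg N^{\alpha_n}$ and~\eqref{eq:sep} holds for all $i<r$, the dynamics recovers all $r$ spikes at level $n$.
\item[(b)] If $r\ge3$ and $1\ll M\ll N^{\alpha_n}$, it misses one of the first two spikes at level $n$.
\end{itemize}
\end{thm}

The bad starting points can be taken regular at all levels at once, and close to a uniform point.

\begin{cor}\label{cor:all}
Let $X_0$ be uniform on $\mathcal S_{N,r}$ and independent of $W$. Assume $r\ge3$ and $1\ll M\ll N^{p-3/2}$. There are $n_N\to\infty$, $\eps_N\to0$, and $i=i_N\in\{1,2\}$ such that, with probability $1-o(1)$, some $X\in\cC_{n_N}$ satisfies
\[
\|X-X_0\|_{\mathrm F}\le\eps_N\sqrt N,\qquad \QQ_X\Big(\sup_{t\le e^N}|m_{ii}(X_t)|\le\eps_N\Big)\ge1-\eps_N .
\]
If $1\ll M\le N^{p-2+o(1)}$, the same holds with $i=1$ for every $r\ge2$.
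\end{cor}

It is asked in~\cite{BGP} whether the slack $N^\delta$ for the leading spike can be made polylogarithmic. By the last statement, this cannot be deduced from regularity at all finite levels.

\begin{rmk}[Uniform initialization]
Let $X_0$ be uniform, independent of $W$, and conditioned to have positive correlations. Then $\sqrt NL_{0,\beta}m_{ij}(X_0)$ is tight, by~\eqref{eq:force} below. Theorem~\ref{thm:all}(a) with $n=2$ and $\gamma_0$ large thus gives exact recovery from $M\gg N^{p-3/2}$ samples, with limiting probability at least $1-C(\gamma_2+e^{-\gamma_1^2/2})$.
\end{rmk}

\begin{rmk}[Scope]
Our bad points depend on the noise and on the spikes. They give no lower bound for a uniform start independent of $W$. We do not know whether they can be made to satisfy the semigroup version of Condition 0 (``level $\infty$''), which is not a hypothesis of the recovery propositions of~\cite{BGP}.
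\end{rmk}

\subsection{Related works}

The bounding flows method was introduced in~\cite{BGJflows}. The sufficient exponents $p-2+1/n$ appear for one spike in~\cite[Theorem 2.4]{BGJ}. The refutation result of that paper concerns Gibbs initial data below the exponent $p-2$, and does not address the intermediate levels. Remark 2.13 of~\cite{BGJ} observes that there are exceptional points near the equator at which the noise gradient is aligned with the spike, and that they help recovery. This is the idea behind the case $n=1$ of our first example.

For several spikes, the mechanism of sequential elimination and the bound $N^{p-1}$ are due to~\cite{BGP} for Langevin dynamics and to~\cite{BGPflow} for gradient flow. Online SGD recovers all spikes from $N^{p-2}$ samples up to a logarithm~\cite{BGPsgd}. There each step sees fresh noise, so our examples have no analogue. Recent work on Langevin dynamics treats averaging and annealing for one tensor spike~\cite{DS}, and one matrix spike of order-one strength~\cite{GGY,CGS}. We are not aware of an earlier lower bound above $N^{p-2}$ for these classes of initial data, nor of an earlier appearance of the exponent $p-3/2$ in this problem.

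\subsection{Overview}

Section~\ref{sec:outline} explains the exponents. Section~\ref{sec:main} states the results in a more precise form, and Section~\ref{sec:prelim} collects preliminary estimates. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Appendix~\ref{app} constructs the starting points.

\section{Outline of proofs}\label{sec:outline}

\subsection{The leading spike}
The signal makes a correlation of size $N^{-1/2}$ macroscopic in a time of order $T=N^{(p-2)/2}/\sqrt M$. At level $n$, the noise can move it by about $T^n$ during that time. The two effects balance when $T^n=N^{-1/2}$, that is, when $M=N^{p-2+1/n}$.

For the lower bound we must show that this displacement really occurs. We prove that the gradients of the functions $L_{0,\beta}^km_{ij}$, $k\le n$, are uniformly linearly independent at a typical point. By the inverse function theorem, all their values can be prescribed. We make the first $n-1$ derivatives vanish and give $m_{21}$ a positive $n$th derivative.

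\subsection{The later spikes}
To leading order, the force that the noise exerts on $m_{ij}$ depends only on $x_j$. This column hardly moves while $x_1$ travels to $v_1$. Regularity at level two is therefore passed on to the remaining columns, which gives the upper bound $N^{p-3/2}$.

The time derivative of that force does depend on $x_1$, since the constraint $\langle x_1,x_j\rangle=0$ gives $x_j$ a velocity along $x_1$. We choose a starting point at which this contribution is of order one and is cancelled by the other terms. When $x_1$ reaches $v_1$, the contribution disappears and the other terms remain. Then $m_{32}$ grows like $t^2$, and it overtakes $m_{22}$ if $T^2\gg N^{-1/2}$.

\section{Main results}\label{sec:main}

\subsection{Initial conditions}\label{sec:init}

An initial law $\mu_N$ satisfies \emph{Condition 0 at level $n$} of~\cite{BGP} if
\[
\mu_N\Big(\max_{i,j}\max_{0\le k<n}\sqrt N|L_{0,\beta}^km_{ij}|>\gamma_0\Big)\le Ce^{-c\gamma_0^2}\quad\text{for all }\gamma_0>0 .
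\]
It satisfies \emph{Condition 1} if, for all $\gamma_1>\gamma_2>0$, the probability that some $\sqrt Nm_{ij}$ lies outside $[\gamma_2,\gamma_1)$ is at most $C(e^{-c\gamma_1^2}+e^{-c\gamma_2\sqrt N}+\gamma_2)$. Condition 0 constrains the pair $(X,W)$. As in~\cite{BGJ,BGPflow}, we allow $\mu_N$ to depend on $W$.

\begin{defn}
A point $X$ is \emph{flat at level $n$} if $m_{ij}(X)=N^{-1/2}$ and $L_{0,\beta}^km_{ij}(X)=0$ for all $i,j$ and $1\le k<n$.
\end{defn}

A flat point belongs to $\cC_n$, and the Dirac mass at it satisfies both conditions with absolute constants.

\subsection{Main results in precise form}

\begin{prop}[Recovery]\label{prop:upper}
Let $k=1$ under the assumptions of Theorem~\ref{thm:lead}(a), or $k=r$ under those of Theorem~\ref{thm:all}(a). There is $C$ such that, for every $\eps>0$,
\[
\inf_{X\in\cC_n}\QQ_X\Big(m_{ii}(X_t)\ge1-\eps\ \text{ for all } i\le k,\ CN^{\frac{p-2}2}M^{-\frac12}\le t\le e^N\Big)\to1\quad\text{in $\PP$-probability}.
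\]
\end{prop}

In the next two statements $\eps>0$ and $n\ge1$ are fixed, and $X_0$ is uniform and independent of $W$.

\begin{prop}[Failure for the leading spike]\label{prop:first}
Let $1\ll M\ll N^{p-2+1/n}$. With probability $1-o(1)$ there is a point $X$, flat at level $n$ and within distance $\eps\sqrt N$ of $X_0$, such that with $\QQ_X$-probability $1-o(1)$,
\[
|m_{11}|\le\eps\ \text{ on }[0,e^N],\qquad m_{21}\ge1-\eps\ \text{ on }[1,e^N].
\]
\end{prop}

\begin{prop}[Failure for the second spike]\label{prop:second}
Let $r\ge3$ and $N^{p-2+\delta}\le M\ll N^{p-3/2}$ for some $\delta>0$. With probability $1-o(1)$ there is a point $X$, flat at level $n$ and within distance $\eps\sqrt N$ of $X_0$, such that with $\QQ_X$-probability $1-o(1)$,
\[
|m_{22}|\le\eps\ \text{ on }[0,e^N],\qquad m_{11}\wedge m_{32}\ge1-\eps\ \text{ on }[1,e^N].
\]
\end{prop}

Theorems~\ref{thm:lead} and~\ref{thm:all}(a) follow at once, as does Theorem~\ref{thm:all}(b) for $n=1$. For $n\ge2$, use Proposition~\ref{prop:second} when $M\ge N^{p-2+1/(2n)}$ and Proposition~\ref{prop:first} otherwise. Corollary~\ref{cor:all} follows by letting $n\to\infty$ and $\eps\to0$ slowly enough.

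\begin{rmk}
Proposition 3.6 of~\cite{BGP} assumes only Condition 1. Its rate $N^{p-1}$ is thus optimal, by Proposition~\ref{prop:first} with $n=1$. Proposition 3.5 of~\cite{BGP} states the rate $N^{p-2+1/(n+1)}$ at level $n$, but its proof uses $L_{0,\beta}^km_{ij}$ for $k\le n$, which is level $n+1$. Proposition~\ref{prop:first} shows that this shift of index is necessary, and that the shifted statement is optimal.
\end{rmk}

\section{Preliminary results}\label{sec:prelim}

From now on we use $U=X/\sqrt N$ and rescale the columns of $V=[v_1,\dots,v_r]$ to unit length, so that $m=V^\top U$. If $\beta<\infty$ we also multiply time by $\beta$. Norms $|\cdot|$ are Euclidean, $\sym A=(A+A^\top)/2$, and constants may depend on all fixed parameters. Set
\begin{gather*}
h(u)=N^{-1/2}\langle W,u^{\otimes p}\rangle,\qquad G=[\lambda_j\nabla h(u_j)]_{j\le r},\qquad S=\sym(U^\top G),\\
\theta=p\sqrt M,\qquad Z_{ij}=\theta\lambda_i\lambda_jm_{ij}^{p-1},\qquad \sigma=VZ-U\sym(m^\top Z).
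\end{gather*}
Derivatives of $h$ are Euclidean. The generator is $\cL_0+\partial_\sigma$, where $\partial_\sigma F=DF[\sigma]$ and
\begin{equation}\label{eq:gen}
\cL_0F=-DF[G-US]+\frac1{\beta N}\Big(\hat\Delta F-\sum_YD^2F[UY,UY]-\big(N-\tfrac{r+1}2\big)DF[U]\Big).
\end{equation}
Here $\hat\Delta$ is the Euclidean Laplacian, and $Y$ runs over an orthonormal basis of the symmetric $r\times r$ matrices. The operator $\cL_0$ is a constant multiple of $L_{0,\beta}$. We write $F^k_{ij}=\cL_0^km_{ij}$.

\subsection{Regularity of the noise}

For a polynomial $F$ on $\R^{N\times r}$, let $\|F\|=\sup_{|U|\le2\sqrt r}|F(U)|$. Call $F$ \emph{tame} if its degree and $\|F\|$ are bounded in $N$. Each derivative of a polynomial of bounded degree has operator norm at most $C\|F\|$ on this ball. To see this, restrict $F$ to the span of $U$ and the directions of differentiation, and use the equivalence of norms in finite dimension.

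Let $\omega=\sup_{|u|\le1}|h(u)|$. By the Sudakov--Fernique inequality, $\mathbb E\,\omega\le C$. Also, $\omega$ is an $N^{-1/2}$-Lipschitz function of $W$. Hence it has bounded moments, and $\omega\le C$ with probability $1-o(1)$. Except in the appendix, we work on this event. Formula~\eqref{eq:gen} gives
\begin{equation}\label{eq:ladder}
\|\cL_0F\|\le C(1+\omega)\|F\|,
\end{equation}
so every $F^k_{ij}$ is tame. This is a polynomial form of the ladder relations of~\cite{BGJflows}.

\subsection{Evolution equations}

For tame $F$, It\^o's formula reads $dF=(\cL_0F+\partial_\sigma F)\,dt+d\cM^F$, where $d[\cM^F]\le CN^{-1}dt$ and $|\partial_\sigma F|\le C|Z|$. Each proof below takes place on a time interval of length $O(T_1)$, for a deterministic $T_1\to0$, and uses finitely many tame functions. We call a path \emph{good} if, for these functions,
\begin{equation}\label{eq:good}
\sup_{t\le T_1^{3/4}}|\cM^F_t|\le N^{-1/2}T_1^{1/4},\qquad
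\sup_{s,t\le1,\ |t-s|\le1/\theta}|\cM^F_t-\cM^F_s|\le\frac{\log\theta}{\sqrt{N\theta}} .
\end{equation}
Since $\theta\to\infty$, the exponential martingale inequality and a union bound show that the path is good with probability $1-o(1)$, uniformly in the starting point.

On a good path, iterating It\^o's formula gives the bounding flows expansion of~\cite{BGJ}: for fixed $n\ge1$ and $t=O(T_1)$,
\begin{equation}\label{eq:taylor}
F^1_{ij}(t)=\sum_{k=1}^{n-1}F^k_{ij}(0)\frac{t^{k-1}}{(k-1)!}+O\Big(t^{n-1}+N^{-1/2}+\int_0^t|Z|\,ds\Big).
\end{equation}
The error is of order one once a column has been recovered. To go further, let $\Pi=I-VV^\top$ and
\[
f_{ij}(U)=-\lambda_j\langle v_i,\nabla h(\Pi u_j)\rangle .
\]
By~\eqref{eq:gen}, $F^1_{ij}$ is the sum of $-\lambda_j\langle v_i,\nabla h(u_j)\rangle$, $(mS)_{ij}$, and a bounded multiple of $m_{ij}$. Since $u_j-\Pi u_j=\sum_am_{aj}v_a$, there are tame $\varphi_a,\varphi_a'$ such that
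\begin{equation}\label{eq:force}
F^1_{ij}=f_{ij}+\sum_a(\varphi_am_{aj}+\varphi_a'm_{ia}).
\end{equation}
The function $f_{ij}$ depends only on $\Pi u_j$. Writing $\sigma_j$ for the $j$th column of $\sigma$, we therefore have on a good path
\begin{equation}\label{eq:f}
f_{ij}(t)-f_{ij}(s)=\int_s^t\cL_0f_{ij}+O\Big(N^{-1/2}+\int_s^t|\Pi\sigma_j|\Big).
\end{equation}

\subsection{Stability of recovered columns}

The next lemma shows that correct assignments are stable, and so is one wrong assignment following them.

\begin{lem}\label{lem:lock}
There are $\kappa,\kappa',c,\eps_0\in(0,1)$ for which the functions
\[
\Psi_k=\sum_{a\le k}\kappa^a(1-m_{aa})\quad(0\le k\le r),\qquad
\Psi_k'=\Psi_k+\kappa'(1-m_{k+2,k+1})\quad(0\le k\le r-2)
\]
have the following properties.
\begin{itemize}
\item[(a)] If $\Psi_k\le2\eps_0$, then $\partial_\sigma\Psi_k\le-c\theta\Psi_k$.
\item[(b)] Fix $0<\eps\le\eps_0$. If $\Psi_k\le\eps$ initially, then $\Psi_k\le2\eps$ up to time $e^{2N}$ with probability $1-o(1)$, uniformly in the starting point. The same holds for $\Psi_k'$, provided that initially $m_{k+1,k+2}\ge-\frac12$.
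\end{itemize}
\end{lem}

\begin{proof}
Suppose that $q=1-|m_{ij}|$ is small and $Z_{ij}>0$. The rest of row $i$ and the rest of column $j$ each have squared norm at most $1-m_{ij}^2\le2q$. Expanding $\partial_\sigma m=Z-m\sym(m^\top Z)$ and using $p\ge3$, we get
\begin{equation}\label{eq:vertex}
\begin{split}
\partial_\sigma m_{ij}&=Z_{ij}\Big(1-m_{ij}^2-\frac12\sum_{b\ne j}m_{ib}^2\Big)-\frac12\sum_{a\ne i,\,b\ne j}m_{aj}Z_{ab}m_{ib}+O(\theta q^{3/2})\\
&\ge\theta\lambda_i\lambda_jq-\frac12\sum_{a\ne i,\,b\ne j}m_{aj}Z_{ab}m_{ib}-C\theta q^{3/2}.
\end{split}
\end{equation}
Note that $|Z_{ab}|\le\theta\lambda_a\lambda_bm_{ab}^2$. If a part of $Z$ has absolute row and column sums at most $\theta\mu$, then its operator norm is at most $\theta\mu$, and it costs at most $\theta\mu q$ in~\eqref{eq:vertex}. This applies to any part on which $\lambda_a\lambda_b\le\mu$.

(a) Take $i=j\le k$ and $q_i=1-m_{ii}$, and put $\lambda_{r+1}=0$. The terms with $a,b>i$ cost at most $\theta\lambda_{i+1}^2q_i$. The other terms are $O(\theta\sum_{a<i}\sqrt{q_iq_a})$. Hence $\partial_\sigma q_i\le\theta(-cq_i+C\sum_{a<i}q_a)$, and (a) follows for small $\kappa$.

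(b) We first prove a similar inequality for $\Psi_k'$. Let $(i,j)=(k+2,k+1)$, $q=1-m_{ij}$, $\mu=\lambda_i\lambda_j$, and $\mu'=\lambda_j\lambda_{k+3}<\mu$. The terms of~\eqref{eq:vertex} with $a\le k$ or $b\le k$ are $O(\theta\sqrt{q\Psi_k})$. Among the others, $(a,b)=(j,i)$ has weight $\lambda_a\lambda_b=\mu$, and the rest have weight at most $\mu'$. Fix a small $\eps'>0$ and consider two cases.
\begin{itemize}
\item If $|m_{ji}|\le1-\eps'$, the row and column sums are at most $\theta(\mu-(\mu-\mu')\eps')$.
\item If $|m_{ji}|>1-\eps'$ and $m_{ji}^p>0$, let $s=\operatorname{sgn}m_{ji}$ and $\xi=u_j-m_{ij}v_i$. Then $u_i=sv_j+O(\sqrt{\eps'})$, and $\langle u_i,u_j\rangle=0$ gives $m_{ij}m_{ii}=-\langle u_i,\xi\rangle=-sm_{jj}+O(\sqrt{\eps'q})$. As $sZ_{ji}>0$, we get $m_{jj}Z_{ji}m_{ii}\le C\theta\sqrt{\eps'}\,q$. The rest costs at most $\theta\mu'q$.
\end{itemize}
In both cases $\partial_\sigma q\le\theta(-cq+C\Psi_k)$ for small $q$. Choosing $\kappa'$ and then $\eps_0$ small, we obtain $\partial_\sigma\Psi_k'\le-c\theta\Psi_k'$ on $\{\Psi_k'\le2\eps_0\}$, unless $p$ is odd and $q'=1+m_{ji}<\eps'$. For odd $p$ and $\eps'\le q'\le2\eps'$, inequality~\eqref{eq:vertex} applied to the entry $(j,i)$ gives
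\[
\partial_\sigma q'\ge\theta\big((\mu-\mu')q'-C\sqrt{q'(q+\Psi_k)}-Cq'^{3/2}\big)\ge c\theta,
\]
again for small $\eps_0$.

We conclude with a standard exponential barrier. The barrier functions $\phi$ are $2\eps-\Psi_k$ for the first claim, and $2\eps-\Psi_k'$ for the second, together with $q'-\eps'$ if $p$ is odd. Let $\mathcal K$ be the set where all of them are nonnegative. For a small $c>0$, each $\phi$ starts above $c$ and satisfies $\partial_\sigma\phi\ge c\theta$ on $\mathcal K\cap\{\phi\le c\}$. Put $\alpha=c'N\theta$ with $c'$ small. Then $(\cL_0+\partial_\sigma)e^{-\alpha\phi}$ is nonpositive on that set, and at most $C\alpha\theta e^{-\alpha c}$ elsewhere in $\mathcal K$. By optional stopping, the probability of leaving $\mathcal K$ before time $e^{2N}$ is at most $C(1+\alpha\theta e^{2N})e^{-\alpha c}=o(1)$.
\end{proof}

By (a) and It\^o's formula, on a good path with $\Psi_k(s)\le\eps_0$,
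\begin{equation}\label{eq:dissip}
\Psi_k(t)+c\theta\int_s^t\Psi_k\le\Psi_k(s)+o(1),\qquad s\le t=O(T_1).
\end{equation}

\section{Proofs of the upper bounds}\label{sec:upper}

Both the upper and the lower bounds rest on one deterministic lemma, which describes a single step of sequential elimination in the presence of a force.

Suppose that $k<r$ columns have been recovered. Let $\bar m$ and $\bar Z$ be the blocks of $m$ and $Z$ with indices $i,j>k$. Let $x$ be the vector of off-diagonal entries $m_{ij}$ with $\min(i,j)\le k$. Both $|x|$ and $|\Pi u_a|$, $a\le k$, are $O(\sqrt{\Psi_k})$. Moreover $\sym(m^\top Z)_{aj}=O(\theta|x|)$ for $a\le k<j$. Therefore
\begin{equation}\label{eq:move}
|\Pi\sigma_j|\le C\theta\sqrt{\Psi_k}\,|x|+\sum_{\ell>k}|\sym(\bar m^\top\bar Z)_{\ell j}|,\qquad j>k.
\end{equation}
Measuring time from the start of the step, we define
\[
\cE(t)=\sup_{s\le t}\big(|\bar m|+|x|\big)+\int_0^t\big(|\bar Z|+\theta\sqrt{\Psi_k}\,|x|\big)ds .
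\]
By~\eqref{eq:move}, $\int_0^t|\Pi\sigma_j|=O(\cE(t))$ for $j>k$. A \emph{scale} is a pair of sequences $(\rho,T)$ such that
\[
N^{-1/2}\le\rho\to0,\qquad T=\theta^{-1}\rho^{2-p}\le\rho^c\quad\text{for some }c>0 .
\]
These conditions imply $T\log^2\theta\to0$ and $T\log(1/\rho)\to0$.

\begin{lem}[One elimination step]\label{lem:step}
Fix $\eps>0$ small enough. Let $(\rho,T)$ be a scale with $T=O(T_1)$, and with $T^2=O(\rho)$ if $k\ge1$. Consider a sequence of good paths and a step starting at a time $O(T_1)$. Assume the following.
\begin{itemize}
\item[(i)] $\Psi_k(0)\le2r\eps$, $|x(0)|=O(\rho)$, and $m_{ij}(0)/\rho\to y_{ij}(0)$ for $i,j>k$.
\item[(ii)] There are continuous functions $g_{ij}$ such that, uniformly for $t=O(T)$,
\[
F^1_{ij}(t)=\frac\rho T\big(g_{ij}(t/T)+o(1)\big)+O(\cE(t)),\qquad i,j>k.
\]
\item[(iii)] Among the solutions of $\dot y_{ij}=\lambda_i\lambda_jy_{ij}^{p-1}+g_{ij}$, $i,j>k$, the one with index $w=(i_*,k+1)$ blows up to $+\infty$ at a finite time $\tau_*$, and the others are bounded on $[0,\tau_*]$.
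\end{itemize}
Then the first time $t_*$ at which $m_w=1-\eps$ satisfies $t_*/T\to\tau_*$. Moreover:
\begin{itemize}
\item[(a)] On $[0,t_*]$, all entries other than $m_{11},\dots,m_{kk},m_w$ are $O(\rho)$. For $i>k$, $i\ne i_*$, and $j>k+1$, we have $m_{ij}(t_*)/\rho\to y_{ij}(\tau_*)$.
\item[(b)] For $j>k+1$, we have $\int_0^{t_*}|\Pi\sigma_j|=O(\rho)$.
\item[(c)] The first time $t'$ at which $m_w=\sqrt\rho$ satisfies $\cE(t')+(t_*-t')=O(\sqrt\rho)$.
\end{itemize}
\end{lem}

We first deduce Proposition~\ref{prop:upper}. Take $\rho=N^{-1/2}$ and $T_1=T=\theta^{-1}N^{(p-2)/2}$. By Lemma~\ref{lem:lock}(b) and the strong Markov property, it suffices to show that, for small $\eps$ and large $N$, every good path started in $\cC_n$ reaches $\{\Psi_k\le2r\eps\}$ by time $CT$. It is enough to check this along an arbitrary sequence of good paths for which $\sqrt Nm(0)$ converges, to $y(0)$ say. With $g=0$, the blow-up times are
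\[
\tau_{ij}=\big((p-2)\lambda_i\lambda_jy_{ij}(0)^{p-2}\big)^{-1}\le C .
\]
If~\eqref{eq:sep} holds for the index $a$, then $\tau_{aa}<\tau_{ij}$ for all other $i,j\ge a$.

\subsection{Recovery of leading spike}

\begin{proof}[Proof of Proposition~\ref{prop:upper} for $k=1$]
The assumption on $M$ says that $T^n=o(\rho)$. By~\eqref{eq:taylor},
\[
F^1_{ij}(t)=O(\rho+T^{n-1}+\cE(t))=o(\rho/T)+O(\cE(t)).
\]
Lemma~\ref{lem:step} thus applies with no recovered column, $g=0$, and $w=(1,1)$.
\end{proof}

\subsection{Recovery of all spikes}

\begin{proof}[Proof of Proposition~\ref{prop:upper} for $k=r$]
Now $T=o(\rho)$ if $n=1$, and $T^2=o(\rho)$ in all cases. We apply Lemma~\ref{lem:step} successively with $k=0,\dots,r-1$, $g=0$, and $w=(k+1,k+1)$. Assumptions (i) and (iii) pass from each step to the next by conclusion (a), by~\eqref{eq:dissip}, and by the ordering of the $\tau_{ij}$.

It remains to check (ii). If $n=1$, then $F^1_{ij}=O(1)=o(\rho/T)$. If $n\ge2$, then $f_{ij}=O(\rho)$ at the starting point, by~\eqref{eq:force}. For $j>k$, the earlier steps contribute $O(\rho)$ to $\int|\Pi\sigma_j|$, by conclusion (b). Since $\cL_0f_{ij}$ is bounded, \eqref{eq:f} and~\eqref{eq:force} give
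\[
F^1_{ij}(t)=O(\rho+T+\cE(t)),\qquad i,j>k.
\]
As $\rho+T=o(\rho/T)$, this is (ii).
\end{proof}

We now prove the intermediate result.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We work on $[0,(\tau_*+1)T]$. By~\eqref{eq:dissip}, $\Psi_k\le3r\eps$ and $\int\theta\Psi_k=O(1)$ there.

\smallskip
\textbf{Step 1: The recovered rows and columns.}
Suppose $k\ge1$. We expand $Z-m\sym(m^\top Z)$ to first order in $x$. For distinct $a,b\le k$ and for $i,j>k$, up to errors $O((\theta\sqrt{\Psi_k}+|\bar Z|)|x|)$,
\begin{align*}
\partial_\sigma m_{ab}&=-\theta\lambda_b^2m_{ab}-\tfrac\theta2(\lambda_a^2m_{ab}+\lambda_b^2m_{ba}),\\
\partial_\sigma m_{aj}&=-\tfrac\theta2\lambda_a^2m_{aj},\\
\partial_\sigma m_{ia}&=-\theta\lambda_a^2m_{ia}-\tfrac\theta2\lambda_a^2\textstyle\sum_{j>k}m_{ij}m_{aj}.
\end{align*}
For a small constant $c_0$, this linear system in $x$ contracts at rate $c\theta$, uniformly in $\bar m$, in the norm
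\[
\|x\|_*^2=\sum_{a\le k}\Big(\lambda_a^2\sum_{j\ne a}m_{aj}^2+c_0\sum_{i>k}m_{ia}^2\Big).
\]
For small $\eps$ the contraction absorbs the error $\theta\sqrt{\Psi_k}|x|$.

Put $\eta=\theta^{-1}+(N\theta)^{-1/2}\log\theta$. By~\eqref{eq:good} and integration by parts, $\zeta(t)=\int_0^te^{-\theta(t-s)}d\cM^x_s$ is $O(\eta)$. The difference $x-\zeta$ is differentiable, and $\cL_0x$ is bounded. Hence
\[
\tfrac d{dt}\|x-\zeta\|_*\le-(c\theta-C|\bar Z|)\|x-\zeta\|_*+C\theta\eta .
\]
As long as $\int_0^t|\bar Z|$ is bounded, we get $|x(t)|=O(\rho e^{-c\theta t}+\eta)$. Now
\[
T\theta\eta^2\le2\rho^{p-2}T^2+2N^{-1}T\log^2\theta=O(\rho^2),
\]
and $T\theta\to\infty$. Using Cauchy--Schwarz for the last bound, we conclude that
\begin{equation}\label{eq:cross}
|x|=O(\rho),\qquad\int\theta|x|^2=O(\rho^2),\qquad\int\theta\sqrt{\Psi_k}\,|x|=O(\rho).
\end{equation}

The signal drift of $\bar m$ is $\bar Z-\bar m\sym(\bar m^\top\bar Z)+O(\theta|x|^2)$. Thus for every $k\ge0$, as long as $\cE$ is bounded,
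\begin{equation}\label{eq:block}
\bar m(t)=\bar m(0)+\int_0^t\Big(\bar Z-\bar m\sym(\bar m^\top\bar Z)+\frac\rho Tg(s/T)+O(\cE(s))\Big)ds+o(\rho).
\end{equation}

\smallskip
\textbf{Step 2: The microscopic phase.}
While $\bar m=O(\rho)$, we have $\bar Z=O(\rho/T)$ and $\cE=O(\rho)$. By~\eqref{eq:block} and Gr\"onwall's inequality, $\bar m(T\tau)/\rho\to y(\tau)$ locally uniformly on $[0,\tau_*)$. Write $d=m_w$, and let $t_K$ be the first time at which $d=K\rho$. We can let $K=K_N\to\infty$ so slowly that $K\le\rho^{-1/4}$ and the following hold:
\begin{itemize}
\item $t_K/T\to\tau_*$ and $\int_0^{t_K}|\bar Z|\le2K\rho$;
\item the other entries of $\bar m/\rho$ are bounded on $[0,t_K]$, and at time $t_K$ they converge to $y_{ij}(\tau_*)$.
\end{itemize}

\smallskip
\textbf{Step 3: The ascent.}
Let $R$ be a large constant. We follow the path after $t_K$ for as long as $t\le(\tau_*+1)T$ and
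\begin{equation}\label{eq:boot}
\tfrac12K\rho\le d\le1-\eps,\qquad\cE\le\frac{11}\eps d,\qquad|m_{ij}|\le R\rho\ \text{ for the other entries of }\bar m .
\end{equation}
On this interval $Z_w\ge cK^{p-2}d/T$. Hence $\rho/T$, $\cE$, and the other entries of $\bar Z$ are all $o(Z_w)$, and~\eqref{eq:block} gives
\[
d(t)=K\rho+\int_{t_K}^t\big(1-d^2+o(1)\big)Z_w\,ds+o(\rho).
\]
Let $e(t)=K\rho+\int_{t_K}^tZ_w$. Since $1-d^2\ge\eps$, we find
\[
d\ge\tfrac34K\rho,\qquad\tfrac\eps2e\le d\le2e,\qquad\cE\le5e,\qquad\dot e\ge c\theta e^{p-1}.
\]
By the last inequality, the time remaining in the interval after any of its points $t$ is $O(\theta^{-1}d(t)^{2-p})$. In particular its length is $O(T/K^{p-2})=o(T)$. Changing variables from $t$ to $e$ also gives
\[
\int\cE\,dt\le\frac C\theta\int_{K\rho}^{2/\eps}e^{2-p}\,de=O\big(T\rho\log(1/\rho)\big)=o(\rho).
\]

It follows that all terms of~\eqref{eq:block} that do not contain $Z_w$ contribute $o(\rho)$ on this interval. Let $z$ collect the entries of $\bar m$ other than $d$ in the row or the column of $w$. The terms containing $Z_w$ are bounded by $CZ_w|z|$ in the equation for $z$, and by $CZ_w|z|^2$ for entries outside this row and column. Here $C$ does not depend on $R$. Since $\int Z_w\le2/\eps$, Gr\"onwall's inequality gives
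\[
|z|\le\exp(C/\eps)\big(|z(t_K)|+o(\rho)\big),
\]
and the entries outside the row and column of $w$ change by $o(\rho)$.

For large $R$, the interval can therefore end only with $d=1-\eps$. This proves $t_*/T\to\tau_*$ and (a). At time $t'$ we have $\cE=O(\sqrt\rho)$, and the remaining time is $O(T\rho^{(p-2)/2})$, which gives (c). Finally, for $j>k+1$ the sum in~\eqref{eq:move} is $O(\rho/T+\rho|\bar Z|)$. Together with~\eqref{eq:cross}, this proves (b).
\end{proof}

\section{Proofs of the lower bounds}\label{sec:lower}

For $i,j\ge2$, let $B_{ij}(U)=\nabla^2h(u_j)[v_i,u_1]$. The starting points are provided by the following lemma, proved in Appendix~\ref{app}.

\begin{lem}[Prescribing the derivatives]\label{lem:jet}
Fix $n\ge1$. Let $\boldsymbol F$ be the vector that lists the functions
\[
F^k_{ij}\quad(0\le k\le n,\ 1\le i,j\le r),\qquad B_{ij}\quad(2\le i,j\le r),\qquad S_{12}.
\]
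Let $U_0$ be uniform and independent of $W$. There are $b_0,C>0$ such that the following holds with probability $1-o(1)$. For every vector $\boldsymbol b$ with $|\boldsymbol b|\le b_0$, some orthonormal frame $U$ satisfies $\boldsymbol F(U)=\boldsymbol b$ and $|U-U_0|\le C|\boldsymbol b|+o(1)$.
\end{lem}

In both proofs below, $b>0$ is a constant small enough that the chosen point lies within the required distance of $U_0$.

\subsection{Failure for the leading spike}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Choose a point that is flat at level $n$, with $F^n_{21}=b$ and all other $F^n_{ij}=0$. Set
\[
T_1=T=\theta^{-1/(n(p-2)+1)},\qquad\rho=T^n .
\]
Then $T=\theta^{-1}\rho^{2-p}$, and the assumption on $M$ says precisely that $N^{-1/2}\ll\rho\ll1$. Thus $m(0)/\rho\to0$. By~\eqref{eq:taylor} with $n+1$ in place of $n$, assumption (ii) of Lemma~\ref{lem:step} holds with $k=0$,
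\[
g_{21}(\tau)=\frac{b\,\tau^{n-1}}{(n-1)!},\qquad g_{ij}=0\ \text{ otherwise}.
\]
The solution $y_{21}$ blows up to $+\infty$ in finite time, and the others vanish identically.

For any small $\eps_1>0$, the entry $m_{21}$ therefore reaches $1-\eps_1$ in time $o(1)$, while all other entries stay $o(1)$. Lemma~\ref{lem:lock}(b), applied to $\Psi_0'$, keeps $m_{21}\ge1-2\eps_1$ up to time $e^{2N}$. During that time $m_{11}^2\le1-m_{21}^2\le4\eps_1$.
\end{proof}

\subsection{Failure for the second spike}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
We use two scales:
\[
\rho_1=N^{-1/2},\quad T_1=\theta^{-1}\rho_1^{2-p},\qquad\text{and}\qquad T_2=\theta^{-1/(2p-3)},\quad\rho_2=T_2^2 .
\]
The assumptions on $M$ give $T_1\le N^{-\delta/2}$ and $\rho_2\gg\rho_1$. Hence $N^{-1/4}\ll T_2\ll T_1$. Increasing $n$ only strengthens the statement, so we may assume that $n\ge3$ and $T_1^{n-1}=o(\rho_1)$. Choose a point that is flat at level $n$, with
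\[
S_{12}=B_{32}=b,\qquad B_{ij}=0\ \text{ for all other }i,j\ge2 .
\]

\smallskip
\textbf{Step 1: The first spike is recovered.}
By~\eqref{eq:taylor}, Lemma~\ref{lem:step} applies on the scale $(\rho_1,T_1)$ with $k=0$, $g=0$, $y_{ij}(0)=1$, and $w=(1,1)$. For any small $\eps_1>0$, at a time $t_1=O(T_1)$ we have $m_{11}=1-\eps_1$, and all other entries have remained $O(\rho_1)$.

Let $t'$ be the time in conclusion (c). By~\eqref{eq:taylor} and~\eqref{eq:force}, $f_{ij}(t')=O(\sqrt{\rho_1})$. Applying~\eqref{eq:f} on $[t',t_1]$, with conclusions (b) and (c), we get
\begin{equation}\label{eq:ft1}
f_{ij}(t_1)=O(N^{-1/4})=o(T_2),\qquad i,j\ge2 .
\end{equation}

\smallskip
\textbf{Step 2: The hidden acceleration.}
Let $i,j\ge2$. In the $j$th column of $G-US$, the only term that involves $u_1$ is $-u_1S_{1j}$. By~\eqref{eq:gen},
\begin{equation}\label{eq:split}
\cL_0f_{ij}=A_{ij}(u_2,\dots,u_r)-\lambda_jS_{1j}\,\nabla^2h(\Pi u_j)[v_i,\Pi u_1]+O(N^{-1}),
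\end{equation}
where $A_{ij}$ is tame and does not depend on $u_1$.

We evaluate~\eqref{eq:split} at the starting point. For tame $\varphi$, we have $\cL_0(\varphi m_{ab})=\varphi F^1_{ab}+m_{ab}\cL_0\varphi+O(N^{-1})$. Since $F^1=F^2=0$ and $m=O(\rho_1)$ there, \eqref{eq:force} gives $\cL_0f_{ij}=o(1)$. Consequently
\[
A_{ij}(0)=\lambda_jS_{1j}B_{ij}+o(1)=a_{ij}+o(1),\qquad a_{32}=\lambda_2b^2,\quad a_{ij}=0\ \text{ otherwise}.
\]

Now start a step with $k=1$ at time $t_1$, and let $\cE$ refer to this step. Let $\tilde A_{ij}=A_{ij}(\Pi u_2,\dots,\Pi u_r)$. It differs from $A_{ij}$ by $O(\rho_1)$ at time $0$, and by $O(\cE(t))$ at time $t_1+t$. Its signal drift is $O(\sum_{j\ge2}|\Pi\sigma_j|)$. It\^o's formula and conclusion (b) for the first step thus give
\[
A_{ij}(t_1+t)=a_{ij}+o(1)+O(\cE(t)),\qquad t=O(T_2).
\]
The second term of~\eqref{eq:split}, on the other hand, is $O(|\Pi u_1|)=O(\sqrt{\Psi_1})$. By~\eqref{eq:dissip} and Cauchy--Schwarz, its integral over a time $O(T_2)$ after $t_1$ is $O(\sqrt{T_2/\theta})=o(T_2)$. Combining these estimates with~\eqref{eq:ft1}, \eqref{eq:f}, and~\eqref{eq:force}, we obtain
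\begin{equation}\label{eq:release}
F^1_{ij}(t_1+t)=a_{ij}\,t+o(T_2)+O(\cE(t)),\qquad i,j\ge2,\quad t=O(T_2).
\end{equation}

\smallskip
\textbf{Step 3: The second column goes to the third spike.}
Since $\rho_2/T_2=T_2$, equation~\eqref{eq:release} is assumption (ii) of Lemma~\ref{lem:step} on the scale $(\rho_2,T_2)$, with $g_{ij}(\tau)=a_{ij}\tau$. Assumption (i) holds with $y(0)=0$, because $\rho_1\ll\rho_2$. The solution of
\[
\dot y_{32}=\lambda_2\lambda_3y_{32}^{p-1}+\lambda_2b^2\tau,\qquad y_{32}(0)=0,
\]
blows up to $+\infty$ in finite time, and the other solutions vanish.

Hence $m_{32}$ reaches $1-\eps_1$ at a time $o(1)$. Until then, every entry other than $m_{11}$ and $m_{32}$ is $o(1)$. At that time $\Psi_1'\le3\eps_1$, by~\eqref{eq:dissip}. Lemma~\ref{lem:lock}(b) keeps $\Psi_1'\le6\eps_1$ up to time $e^{2N}$. Since $m_{22}^2\le1-m_{32}^2$ and $\eps_1$ is arbitrary, the proposition follows.
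\end{proof}

\appendix
\section{Prescribing the derivatives of the correlations}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:jet}]
Let $U^\circ$ be the polar factor of $\Pi U_0$. It is orthogonal to $V$, independent of $W$, and at distance $o(1)$ from $U_0$ in probability. We condition on it, and complete the $v_i$ and $u_j^\circ$ to an orthonormal basis by vectors $e_a$, $1\le a\le N-2r$. In this basis the coefficients of the polynomial $h$ are independent centered Gaussians. Let $\Gamma$ be the Gram matrix of the Riemannian gradients at $U^\circ$ of the components of $\boldsymbol F$.

\smallskip
\textbf{Step 1: Concentration.}
The function $F^k_{ij}$ has degree $k$ in $W$, and $B_{ij}$ and $S_{12}$ have degree one. The operator $\cL_0$ is affine in $W$, and $\omega\le N^{-1/2}|W|$. By~\eqref{eq:ladder}, the entries of $\Gamma$ and $\boldsymbol F(U^\circ)$ are therefore bounded by $C(1+\omega)^{2n}$, and their gradients in $W$ by $CN^{-1/2}(1+\omega)^{2n}$. The Gaussian Poincar\'e inequality shows that their variances are $O(1/N)$.

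The variables $B_{ij}(U^\circ)$ and $S_{12}(U^\circ)$ are centered. So is $F^k_{ij}(U^\circ)$, since applying the reflection $v_i\mapsto-v_i$ to $W$ preserves the law of $W$ and changes the sign of $F^k_{ij}(U^\circ)$. Thus $\boldsymbol F(U^\circ)\to0$ and $\Gamma-\mathbb E\Gamma\to0$ in probability.

\smallskip
\textbf{Step 2: A lower bound on $\mathbb E\Gamma$.}
Write $\xi^{(j)}$ for the matrix whose $j$th column is $\xi$ and whose other columns vanish. It is tangent at $U^\circ$ when $\xi$ is orthogonal to all $u_\ell^\circ$. Let $J_j$ be the restriction of $\nabla^2h(u_j^\circ)$ to such vectors. Its off-diagonal entries are distinct coefficients of $h$, of variance $p(p-1)/N$. Different $j$ use different coefficients, because $p\ge3$.

To each component $F$ of $\boldsymbol F$ we attach the subspace $\mathcal H_F$ of $L^2(\PP;\R^{N\times r})$ spanned by the following orthogonal elements:
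\[
\begin{array}{ll}
F^0_{ij}: & v_i^{(j)};\\[3pt]
F^k_{ij},\ k\ge1: & J_j[v_i,e_{a_1}]\,J_j[e_{a_1},e_{a_2}]\cdots J_j[e_{a_{k-1}},e_{a_k}]\;e_{a_k}^{(j)},\quad a_1,\dots,a_k\text{ distinct};\\[3pt]
B_{ij}: & J_j[v_i,e_a]\;e_a^{(1)};\\[3pt]
S_{12}: & \langle\nabla h(u_2^\circ),e_a\rangle\;e_a^{(1)} .
\end{array}
\]
In each line, the sum of the elements has $L^2$ norm of order one. We claim:
\begin{itemize}
\item the projection of $\nabla F$ on $\mathcal H_F$ is a fixed nonzero multiple of that sum;
\item if $F'\ne F$ has degree in $W$ at most that of $F$, then $\nabla F'$ is orthogonal to $\mathcal H_F$.
\end{itemize}

To check this, recall that the projection of a polynomial of degree at most $k$ on a product of $k$ distinct independent centered Gaussians is given by the ordinary coefficient of that product. The part of degree $k$ of $F^k_{ij}$ is $\mathcal X^km_{ij}$, where $\mathcal X$ is the vector field $-(G-US)$. To find its monomials that involve only entries of the $J_\ell$, set all other coefficients of $h$ to zero. Then $\mathcal X(U^\circ)=0$ and $D\mathcal X[\xi^{(\ell)}]=-\lambda_\ell(J_\ell\xi)^{(\ell)}$. At a zero of $\mathcal X$ we have $D(\mathcal XF)=DF\circ D\mathcal X$, so
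\[
D(\mathcal X^km_{ij})[\xi^{(\ell)}]=\delta_{j\ell}(-\lambda_j)^k\langle J_j^kv_i,\xi\rangle .
\]
Each self-avoiding path starting at $v_i$ appears once in this expression. The monomials attached to another index $i'$ do not appear. This proves the claim for $k\ge2$, and the case $k=0$ is clear.

In degree one we differentiate directly:
\begin{align*}
DF^1_{ij}[e_a^{(\ell)}]&=-\delta_{j\ell}\,\lambda_jJ_j[v_i,e_a],\\
DB_{ij}[e_a^{(\ell)}]&=\delta_{1\ell}\,J_j[v_i,e_a]+\delta_{j\ell}\,\nabla^3h(u_j^\circ)[v_i,u_1^\circ,e_a],\\
DS_{12}[e_a^{(1)}]&=\tfrac12\lambda_2\langle\nabla h(u_2^\circ),e_a\rangle+\tfrac12\lambda_1\nabla^2h(u_1^\circ)[u_2^\circ,e_a].
\end{align*}
The last terms of the second and third lines use coefficients of $h$ that occur in none of the listed elements for the same column. Moreover, the derivatives of $S_{12}$ in the directions $e_a^{(\ell)}$ use no coefficient with an index $v_i$. The claim follows.

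Suppose now that $\sum_Fc_F\nabla F$ has $L^2$ norm $s$. Projecting on $\mathcal H_F$ gives $|c_F|\le Cs$ for the components of highest degree. All gradients are bounded in $L^2$, so descending induction on the degree gives $|c_F|\le Cs$ for every $F$. Hence $\mathbb E\Gamma\succeq cI$.

\smallskip
\textbf{Step 3: Conclusion.}
With probability $1-o(1)$, we have $\omega\le C$, $\Gamma\succeq\frac c2I$, and $\boldsymbol F(U^\circ)=o(1)$. Consider the map
\[
(c_F)\longmapsto\boldsymbol F\big((U^\circ+\Xi)(I+\Xi^\top\Xi)^{-1/2}\big),\qquad\Xi=\sum_Fc_F\nabla F(U^\circ),
\]
between Euclidean spaces of the same fixed dimension. Its derivative at zero is $\Gamma$. Its second derivatives near zero are bounded uniformly in $N$, by tameness. By the inverse function theorem, it has a Lipschitz inverse on a ball around $\boldsymbol F(U^\circ)$, with radius and Lipschitz constant independent of $N$. This proves the lemma.
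\end{proof}

\end{document}
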